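\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{A Short Proof of Boundary Output Feedback Stabilization\\
for a Magnetizable Piezoelectric Beam}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A free-free magnetizable piezoelectric beam is measured at one end and
controlled, through an observer, at the other. \"Ozer, Rasaq and Khalilullah
gave an explicit exponential decay estimate for the observer and its error,
for positive gains and length $L<2$. Here such an estimate is derived from a
single lemma about a beam attached to a spring and a damper. The lemma rests
on an exact boundary identity in which the boundary stress may carry an
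arbitrarily large weight. The signal driving the observer is the boundary
stress of the error system, so the coupling terms cancel. The proof works for
every length and all positive gains. For $L<2$ it returns the original decay
rate and the original formula for the prefactor, after some misprints and one
lower bound in the original hypotheses are corrected. An example shows that
this lower bound cannot stand as printed.
\end{abstract}

\section{Introduction}
A piezoelectric beam converts mechanical stress into electric charge and
back. If magnetic effects are retained, the charge propagates as a wave, and
the beam is governed by two coupled wave equations \cite{MO}. When sensors and
actuators sit at opposite ends, the feedback is computed from an observer.
The energy of the resulting closed loop need not be monotone, which is the
main obstacle to a decay estimate.

\subsection{The PDE Model and Earlier Stabilization Results}
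For positive material constants $\rho,\mu,\alpha_1,\beta,\gamma$, let
\[
M=\begin{bmatrix}\rho&0\\0&\mu\end{bmatrix},\qquad
A=\begin{bmatrix}\alpha&-\gamma\beta\\-\gamma\beta&\beta\end{bmatrix},\qquad
\alpha=\alpha_1+\gamma^2\beta .
\]
The vector $q=(w,p)$ of longitudinal displacement and total charge satisfies
\[
M\ddot q=Aq_{xx}\ \text{ on }(0,L),\qquad Aq_x(0)=0,\qquad Aq_x(L)=\vec U .
\]
Dots denote time derivatives, and the time variable is omitted from boundary
values. The control is $\vec U$, and $q(0),\dot q(0)$ are measured.

For the clamped-free beam, one collocated controller does not in general give
exponential stability \cite{MO}, whereas two do \cite{Ramos,OAE}.
Non-collocated designs for scalar waves appear in \cite{GX,Krstic}, and
Lyapunov functions for such closed loops are constructed in \cite{Ren,GZ}.
An abstract separation principle is proved in \cite{FP}. It takes the stability
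of the subsystems and the well-posedness of their input and output maps as
hypotheses. The closest work is that of \"Ozer, Rasaq and Khalilullah
\cite{ORK}, whose main result (Theorem~5 there) is the subject of this note.
We know of no other proof of it.

\subsection{The Observer and Its Error}
Given gains $k_1,\dots,k_8>0$, put $K_{ij}=\diag(k_i,k_j)$. In \cite{ORK} the
control is $\vec U=-K_{57}\dot u(L)-K_{68}u(L)$, where the observer
$u=(\hat w,\hat p)$ and the error $e=u-q$ solve
\begin{equation}\label{loop}
\left\{\begin{aligned}
&M\ddot u=Au_{xx},\qquad Au_x(0)=v,\qquad
   Au_x(L)=-K_{57}\dot u(L)-K_{68}u(L),\\
&M\ddot e=Ae_{xx},\qquad\, Ae_x(0)=v,\qquad\, Ae_x(L)=0,\\
&v:=K_{13}\dot e(0)+K_{24}e(0).
\end{aligned}\right.
\end{equation}
The initial value of $(u,e,\dot u,\dot e)$ is any element of the real space
$\mathrm H=(H^1(0,L))^4\times(L^2(0,L))^4$. Writing $|\xi|_Q^2=Q\xi\cdot\xi$,
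the energy is $E=\hat E+E_e$, where\footnote{The definition of $\hat E$ in
\cite{ORK} displays velocities in the boundary term. Its derivative is computed
there with displacements, as here.}
\[
\hat E=\frac12\int_0^L\!\big(|\dot u|_M^2+|u_x|_A^2\big)dx
       +\frac12|u(L)|_{K_{68}}^2,\qquad
E_e=\frac12\int_0^L\!\big(|\dot e|_M^2+|e_x|_A^2\big)dx
       +\frac12|e(0)|_{K_{24}}^2 .
\]

\subsection{Contributions}
The proof in \cite{ORK} perturbs the two energies by eight auxiliary
functionals and estimates the observer and the error separately. It then
splits $v$ into velocities and displacements, and tunes seven constants until
all remaining boundary coefficients have the right sign.

We also perturb the energy, in the manner of \cite{KZ}. The two types of
multiplier, a linear weight times the strain and the boundary displacement,
are taken from \cite{ORK}. The simplification comes from two observations.
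\begin{itemize}
\item If the boundary displacement is multiplied by a suitable matrix, the
terms produced by the boundary stress collapse in an identity, \eqref{key}.
This identity holds whatever diagonal weight $G$ is put on the stress.
\item After reflection, the error solves the same problem as the observer, and
its boundary stress is $-v$. Enlarging $G$ therefore yields dissipation in $v$
itself, and $v$ is never split.
\end{itemize}
Thus one lemma serves both systems. The theorem follows by adding its two
instances, as is usual for interconnected dissipative systems \cite{Willems}.
The constants $N_1,N_2,\delta_1,\delta_2$ of \cite{ORK} and the restriction
$L<2$ are not needed. They appear only in Section~\ref{compare}, where the
estimate of \cite{ORK} is shown to be a special case.

\section{Exponential Stability by a Single Lyapunov Estimate}
Inequalities between symmetric matrices are meant as quadratic forms, and
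$\|\cdot\|$ is the spectral norm. Set
\[
\Gamma=\diag\Big(\frac2{\alpha_1},\ \frac{2\gamma^2}{\alpha_1}+\frac1\beta\Big),
\qquad
s=\max\Big\{\sqrt{\frac\rho{\alpha_1}},\sqrt{\frac\mu\beta}\Big\}
  +\gamma\sqrt{\frac\mu{\alpha_1}} .
\]
Then $A^{-1}\le\Gamma$, because
$|\xi|_{A^{-1}}^2=(\xi_1+\gamma\xi_2)^2/\alpha_1+\xi_2^2/\beta$. Also
$|\xi|_M\le s|\xi|_A$, because
$|\xi|_A^2=\alpha_1\xi_1^2+\beta(\xi_2-\gamma\xi_1)^2$ and
$\xi=(\xi_1,\xi_2-\gamma\xi_1)+(0,\gamma\xi_1)$.

For positive definite diagonal matrices $D$ and $K$, consider a beam with
input stress $f$ and output stress $\sigma$:
\begin{equation}\label{beam}
M\ddot z=Az_{xx},\qquad Az_x(0)=f,\qquad
Az_x(L)=\sigma:=-D\dot y-Ky,\qquad y:=z(L).
\end{equation}
Its energy is $\mathcal E=\int_0^Lh\,dx+\frac12|y|_K^2$, where
$h=\frac12(|\dot z|_M^2+|z_x|_A^2)$. A solution is \emph{classical} if
$(z,\dot z)$ is continuous in $H^2\times H^1$ and continuously differentiable
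in $H^1\times L^2$.

Given $b\ge L$, $0<\theta<1$ and a diagonal matrix $G\ge A^{-1}$, define
\[
N=\tfrac12(I+bGK),\qquad
\Psi=\int_0^LM\dot z\cdot\big[(x+b-L)z_x+Ny\big]dx+\tfrac12(I-N)Dy\cdot y .
\]
Call a pair of positive numbers $(\epsilon,C)$ \emph{admissible for}
$(D,K,b,\theta,G)$ if
\begin{gather}
\epsilon\Big[b(M+GD^2)+\frac L\theta N^2M\Big]\le2D,\label{adm1}\\
bs+\|N\|\max\big\{L,\|(M+D)K^{-1}\|\big\}\le C<1/\epsilon .\label{adm2}
\end{gather}
Admissible pairs always exist: fix $C$, and then take $\epsilon$ small.

\begin{lemma}\label{lem}
Let $(\epsilon,C)$ be admissible and put $V=\mathcal E+\epsilon\Psi$.
Classical solutions of \eqref{beam} satisfy
$|V-\mathcal E|\le\epsilon C\mathcal E$ and, if $b>L$,
\begin{equation}\label{io}
\dot V\le-(1-\theta)\epsilon\,\mathcal E
 -\frac{\epsilon b}2|\sigma|^2_{G-A^{-1}}+|f|_B^2,\qquad
B:=\frac{M^{-1}}{2\epsilon(b-L)}+\frac\epsilon{2\theta}N^2K^{-1}.
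\end{equation}
If $b=L$ and $f=0$, then \eqref{io} holds without the term $|f|_B^2$.
\end{lemma}

\begin{proof}
We have $|M\dot z\cdot z_x|\le sh$,
$|M\dot z\cdot Ny|\le\|N\|\big(\frac L2|\dot z|_M^2+\frac1{2L}|y|_M^2\big)$
and $-N\le I-N\le N$. Hence
\[
|\Psi|\le bs\int_0^Lh\,dx
 +\frac{\|N\|}2\Big(L\int_0^L|\dot z|_M^2dx+|y|_{M+D}^2\Big)\le C\mathcal E,
\]
which is the first claim.

The equation gives the conservation laws $\dot h=(Az_x\cdot\dot z)_x$,
$\partial_t(M\dot z\cdot z_x)=h_x$ and $\partial_t(M\dot z)=(Az_x)_x$.
Integrating them, the second with the weight $x+b-L$, we get
\begin{align}
\dot{\mathcal E}&=-|\dot y|_D^2-f\cdot\dot z(0),\label{energy}\\
\dot\Psi&=bh(L)-(b-L)h(0)-\int_0^Lh\,dx+(\sigma-f)\cdot Ny
 +\int_0^LM\dot z\cdot N\dot y\,dx+(I-N)Dy\cdot\dot y.\notag
\end{align}
Here $2h(L)=|\dot y|_M^2+|\sigma|_G^2-|\sigma|_{G-A^{-1}}^2$. The choice of
$N$ gives the identity
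\begin{equation}\label{key}
\frac b2|\sigma|_G^2+\sigma\cdot Ny+(I-N)Dy\cdot\dot y
 =\frac b2|\dot y|_{GD^2}^2-\frac12|y|_K^2 .
\end{equation}
Indeed, all the matrices are diagonal. On inserting $\sigma=-D\dot y-Ky$, the
mixed terms have coefficient $D(bGK+I-2N)=0$, and the terms quadratic in $y$
have coefficient $K(\frac b2GK-N)=-\frac12K$. Therefore
\begin{equation}\label{psi}
\dot\Psi=-\mathcal E-\frac b2|\sigma|_{G-A^{-1}}^2
 +\frac b2|\dot y|_{M+GD^2}^2-(b-L)h(0)
 +\int_0^LM\dot z\cdot N\dot y\,dx-Nf\cdot y .
\end{equation}
By Young's inequality,
\begin{align*}
\int_0^LM\dot z\cdot N\dot y\,dx-Nf\cdot y
 &\le\theta\mathcal E
   +\frac1{2\theta}\big(L|N\dot y|_M^2+|Nf|_{K^{-1}}^2\big),\\
-f\cdot\dot z(0)
 &\le\epsilon(b-L)h(0)+\frac{|f|_{M^{-1}}^2}{2\epsilon(b-L)},
\end{align*}
where the second line is used only for $b>L$. Add \eqref{energy} to $\epsilon$
times \eqref{psi}. The terms in $\dot y$ have a nonpositive sum by
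\eqref{adm1}, and what remains is \eqref{io}.
\end{proof}

\begin{theorem}\label{main}
Let $L>0$ and $k_1,\dots,k_8>0$. Fix $\theta\in(0,1)$ and a diagonal matrix
$G>\Gamma$, for instance $\theta=\frac12$ and $G=2\Gamma$. Choose
\begin{itemize}
\item $(\epsilon_1,C_1)$ admissible for $(K_{13},K_{24},L,\theta,G)$;
\item $(\epsilon_2,C_2)$ admissible for $(K_{57},K_{68},3L,\frac13,\Gamma)$,
and let $B$ be the corresponding matrix in \eqref{io};
\item $C_e$ so large that $C_e\epsilon_1L(G-\Gamma)\ge2B$.
\end{itemize}
Then, for all initial data in $\mathrm H$, the solution of \eqref{loop}
satisfies
\begin{equation}\label{decay}
E(t)\le\frac{p_2}{p_1}E(0)\,\mathrm e^{-\omega t}\quad(t\ge0),\qquad
\omega=\min\Big\{\frac{(1-\theta)\epsilon_1}{1+\epsilon_1C_1},\
                 \frac{2\epsilon_2/3}{1+\epsilon_2C_2}\Big\},
\end{equation}
where $p_1=\min\{C_e(1-\epsilon_1C_1),1-\epsilon_2C_2\}$ and
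$p_2=\max\{C_e(1+\epsilon_1C_1),1+\epsilon_2C_2\}$.
\end{theorem}

\begin{proof}
Consider a classical solution. The reflected error $e(L-x,t)$ solves
\eqref{beam} with $f=0$ and $\sigma=-v$. The observer solves \eqref{beam} with
$f=v$. By Lemma~\ref{lem} and $A^{-1}\le\Gamma$, their functionals $V_1$ and
$V_2$ satisfy
\[
\dot V_1\le-(1-\theta)\epsilon_1E_e-\frac{\epsilon_1L}2|v|_{G-\Gamma}^2,\qquad
\dot V_2\le-\frac{2\epsilon_2}3\hat E+|v|_B^2,
\]
as well as $|V_1-E_e|\le\epsilon_1C_1E_e$ and
$|V_2-\hat E|\le\epsilon_2C_2\hat E$. Put $\mathcal V=C_eV_1+V_2$. By the
choice of $C_e$ the terms in $v$ may be dropped, so
\begin{equation}\label{total}
p_1E\le\mathcal V\le p_2E,\qquad \dot{\mathcal V}\le-\omega\mathcal V .
\end{equation}
This gives \eqref{decay}. The estimate extends to all of $\mathrm H$ by
density, in view of Lemma~\ref{wp} below.
\end{proof}

\section{Well-posedness}
Treating the velocities as independent variables, write \eqref{loop} as
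$\dot Z=\mathcal AZ$, where
\[
Z=(u,e,\dot u,\dot e),\qquad
\mathcal AZ=(\dot u,\dot e,M^{-1}Au_{xx},M^{-1}Ae_{xx}).
\]
The domain of $\mathcal A$ consists of those
$Z\in(H^2(0,L))^4\times(H^1(0,L))^4$ that satisfy the boundary conditions in
\eqref{loop}.

\begin{lemma}\label{wp}
The operator $\mathcal A$ generates a $C_0$-semigroup on $\mathrm H$. In
particular, its domain is dense, and data in the domain give classical
solutions.
\end{lemma}

\begin{proof}
We use the Lumer--Phillips theorem: a dissipative operator $\mathcal A$ on a
Hilbert space, with $\lambda-\mathcal A$ onto for some $\lambda>0$, is densely
defined and generates a contraction semigroup \cite[Section~1.4]{Pazy}.

The calculation leading to \eqref{total} takes place at a fixed time. It
applies to any $Z$ in the domain if $\dot Z$ is read as $\mathcal AZ$, and the
bounds $p_1E\le\mathcal V\le p_2E$ hold on all of $\mathrm H$. Since $\sqrt E$
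is equivalent to the norm of $\mathrm H$, the quadratic form $\mathcal V$
defines an equivalent inner product in which $\mathcal A$ is dissipative.

The equation $\mathcal AZ=F$ prescribes $\dot u,\dot e,u_{xx},e_{xx}$. The
conditions $e_x(L)=0$ and $u_x(0)=e_x(0)$ then determine $e_x$ and $u_x$, and
the other two boundary conditions determine $e(0)$ and $u(L)$. So $\mathcal A$
has a bounded inverse, and $\lambda-\mathcal A$ is onto for small $\lambda>0$.
\end{proof}

\section{Recovering the Original Constants}\label{compare}
The stability proof is complete, and this section only compares constants.
The hypotheses of \cite[Theorem~5]{ORK} are those of Lemmas~3 and~4 of that
paper. In three places the statements of these lemmas differ from their
proofs, and we follow the proofs:
\begin{itemize}
\item in $C_1$ and $C_2$, the numbers added to the damping gains are $\rho$
and $\mu$;
\item the bound on $\epsilon_2$ has numerators $2k_5/3$ and $2k_7/3$, and
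contains $N_2$ in place of $N_1$;
\item the bounds on $\delta_1$ and $\delta_2$ carry a factor $L$.
\end{itemize}
One further correction is substantive. The lower bound on $C_e$ contains
factors $|1/\delta_i+\epsilon_2N_2^2+\cdots|$, $i=1,2$, which can vanish, and
the estimate can then fail (Remark~\ref{ex}). We replace them by
$1/\delta_i+\epsilon_2N_2^2$. This has no effect on the decay rate.

Put $W=\diag(1/\delta_1,1/\delta_2)+\epsilon_2N_2^2I$. The corrected
hypotheses imply the following, all parameters being positive:
\begin{gather}
L<2,\qquad \diag(\delta_1,\delta_2)\le2L\epsilon_2M,\label{h1}\\
C_e\Big[K_{13}-\epsilon_1\Big(\frac L2(M+\Gamma K_{13}^2)+N_1^2M\Big)\Big]
  \ge WK_{13}^2,\qquad
C_e\epsilon_1\Big[N_1I-\frac12(I+L\Gamma K_{24})\Big]\ge WK_{24},\label{h2}\\
3L\epsilon_2\big[(1+N_2^2)M+\Gamma K_{57}^2\big]\le2K_{57},\qquad
N_2I\ge\frac12\big(I+3L\Gamma K_{68}+K_{68}^{-1}\big),\label{h3}\\
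C_1:=Ls+N_1\max\{L,\|(M+K_{13})K_{24}^{-1}\|\}<1/\epsilon_1,\label{h4}\\
C_2:=3L\max\{s,\|\Gamma\|\}+N_2\max\{L,\|(M+K_{57})K_{68}^{-1}\|\}
  <1/\epsilon_2.\label{h5}
\end{gather}
These are transcriptions into matrix notation, except that \eqref{h2} is
slightly weaker than the bound on $C_e$. To obtain it, clear the four
denominators, which are positive by the conditions on $\epsilon_1$ and $N_1$
in \cite{ORK}, and use
$\frac12\Gamma\le\diag\big(\frac1{\alpha_1},\frac\alpha{\alpha_1\beta}\big)$.

\begin{corollary}[Theorem~5 of \cite{ORK}, corrected]\label{cor}
Under \eqref{h1}--\eqref{h5}, the estimate \eqref{decay} holds with
$\theta=L/2$ for all initial data in $\mathrm H$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{main} with $\theta=L/2$ and
$G=\Gamma+2W/(C_e\epsilon_1L)$. For the error, \eqref{h2} says exactly that
\eqref{adm1} holds with $N_1I$ in place of $N$, and that $N\le N_1I$. For the
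observer, \eqref{h3} gives the same two facts with $N_2I$. By \eqref{h4} and
\eqref{h5}, both pairs $(\epsilon_i,C_i)$ are admissible.

It remains to check that $B\le W$. Let $m,k,g,n$ be corresponding diagonal
entries of $M$, $K_{68}$, $\Gamma$ and the observer's $N$, so that
$2n-1=3Lgk$. By \eqref{h1}, the corresponding entry of $(W-B)/\epsilon_2$ is
at least
\[
\frac1{4Lm\epsilon_2^2}+N_2^2-\frac{3n^2}{2k}.
\]
By \eqref{h5}, $\epsilon_2^{-2}\ge(2n-1+nm)^2/k^2\ge4(2n-1)nm/k^2$. By
\eqref{h3}, $N_2^2\ge n^2+1/(4k^2)$. As $L<2$,
\[
\frac1{4Lm\epsilon_2^2}+N_2^2\ge n^2+\frac{n^2-n/2+1/4}{k^2}
\ge n^2\Big(1+\frac3{4k^2}\Big)\ge\frac{\sqrt3\,n^2}k\ge\frac{3n^2}{2k}.
\qedhere
\]
\end{proof}

\begin{remark}[The printed bound on $C_e$ is insufficient]\label{ex}
Let $\rho=\mu=\alpha_1=\beta=1$, $\gamma=\frac1{10}$, $K_{13}=K_{57}=I$ and
$K_{24}=K_{68}=\frac1{10L}I$. Take
\[
N_1=N_2=C_e=1,\quad \epsilon_1=\tfrac12,\quad \epsilon_2=L^{-1/2},\quad
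1/\delta_1=0.99\,\epsilon_2,\quad 1/\delta_2=0.98\,\epsilon_2 .
\]
The printed factors are $|1/\delta_1+(\gamma^2-1)\epsilon_2|$ and
$|1/\delta_2+(2\gamma^2-1)\epsilon_2|$, and both vanish. For small $L$ all the
other hypotheses of \cite{ORK} hold, whether or not the three misprints are
corrected. Moreover $C_1=21.1L$ and $C_2=26L$, so $p_2/p_1\to1$ as $L\to0$.

In the variables $x/L$ and $t/L$, each of these systems becomes the one with
length $1$, $K_{13}=K_{57}=I$ and $K_{24}=K_{68}=\frac1{10}I$, and the energy
changes by a constant factor. The printed theorem would thus force
$E(t)\le E(0)$ for this fixed system. However, for
$\xi\in\mathbb R^2\setminus\{0\}$ the data
\[
u=e=x(1-x)^2A^{-1}\xi,\qquad \dot u=2(x-1)\xi,\qquad \dot e=\xi
\]
lie in the domain of $\mathcal A$, and \eqref{energy} gives
$\dot E=-|\xi|^2+2|\xi|^2>0$ at $t=0$.
\end{remark}

\section{Conclusion and Future Work}
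The observer and its error are two instances of one damped beam, joined
through a boundary stress. The inequality \eqref{io} for that beam gives
well-posedness and explicit exponential decay for every length and all
positive gains. A natural next step, not attempted here, is to seek a discrete
version of \eqref{io} for the finite difference scheme proposed in \cite{ORK}.

\end{document}
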